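\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\miss}{\mathrm{miss}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\newpar}[1]{\medskip\noindent\textbf{#1.}~}

\title{Few-shot Conformal Prediction from\\ Quadratically Smaller Auxiliary Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meta conformal prediction calibrates a $k$-shot predictor by replaying it on auxiliary tasks, so each of those tasks must hold more than $k$ examples. We determine, up to logarithmic factors, how much smaller they can be. From $t$ auxiliary tasks with $m$ examples each, monotone $k$-shot quantile predictors can be learned and calibrated, with finite-sample coverage and nearly oracle set size, whenever $k\lesssim m\min\{m,\log t\}$. This holds for every distribution over tasks with continuous scores. Given enough tasks, about $\sqrt k$ examples per task therefore suffice. Past the threshold, every valid method can be forced to output two thirds of the label space on a problem where a monotone predictor needs a vanishing fraction. Our main tool turns $m$ scores into $k$ scores and a signed weight, in a way that nearly preserves the probability of every monotone event. It also shows that the law of $m$ observations from a random continuous distribution on the line determines the law of that distribution to Kolmogorov distance $O(\log^3 m/m)$.
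\end{abstract}

\section{Introduction}

A prediction set is useful when it is reliable and small, and scarce data makes it hard to have both. Given $k$ labeled examples from a task, conformal prediction (CP) returns a set that misses the next label with probability at most $\epsilon$ \citep{vovk}. When $k+1<1/\epsilon$, the standard conformal set is the whole label space. \citet{fisch} address this few-shot regime with auxiliary tasks. They meta-learn a \emph{quantile predictor}, which maps the $k$ examples to a score threshold. They then calibrate it by measuring how often it errs on other tasks.

This measurement requires running the predictor, so every auxiliary task must supply $k$ examples and at least one more for testing. \citet{fisch} assume that it supplies far more. Yet many collections of tasks are wide and shallow. A service may hold a few labels from each of many users, and a compound library may hold a few measurements from each of many assays. If no auxiliary task has more than $m\le k$ examples, then not one $k$-shot episode has been observed. Can more tasks make up for this, and how many does it take?

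We answer this question for \emph{monotone} quantile predictors, those for which raising an in-task score never lowers the threshold. With $t$ auxiliary tasks of $m$ examples each, the number of shots that can be supported is
\begin{equation}\label{eq:law}
k\approx m\cdot\min\{m,\ \log t\},
\end{equation}
up to factors polylogarithmic in $k/\epsilon$. Auxiliary tasks can thus be quadratically smaller than the target task, and no smaller. Shrinking them by a factor $k/m$ takes a number of tasks that is exponential in $k/m$.

To see the difficulty, consider a predictor that reacts to a pattern of height $1/\sqrt k$ in the score distribution function. The empirical distribution of an auxiliary task has error $1/\sqrt m$, which hides the pattern. We only need an average over tasks, however, so a very noisy measurement of each task will do if it has little bias. Polynomial approximation supplies such measurements when a task is a single coin. Here a task is an arbitrary distribution on the line, and the predictor may depend jointly on all of its quantiles. We show that this costs only logarithmic factors.

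Our contributions are:
\begin{itemize}
\item A construction of \emph{virtual episodes}: signed-weight samples of size $k$, built from about $\sqrt k$ scores, that nearly reproduce the probability of every monotone event (Theorem~\ref{thm:virtual}).
\item A task-valid meta conformal predictor with nearly oracle set size below the threshold \eqref{eq:law}, and a lower bound for all valid methods above it (Theorems~\ref{thm:meta} and~\ref{thm:lower}).
\item A nearly optimal bound on how far $m$ observations per task identify a task distribution (Corollary~\ref{cor:definetti}).
\end{itemize}
The results describe what is possible in principle. Our logarithmic factors are too large for use at small $k$, and we report no experiments.

\section{Related Work}

\newpar{Conformal prediction across tasks}
\citet{parkpac} give PAC guarantees for meta-learned prediction sets. \citet{parkxb} meta-learn the score and calibrate on the target task alone. \citet{dunn} and \citet{lee} treat a new group with no observations, and \citet{mallick} allow a few observations from the new group. \citet{bashari} use auxiliary data under a worst-case guardrail. We know of no earlier guarantee for learning or calibrating a general monotone $k$-shot rule from tasks that all have at most $k$ examples.

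\newpar{Learning from many small samples}
The closest results concern populations of coins. From $m$ flips of each of $t$ coins, the distribution of the biases can be learned to Wasserstein distance of order $\max\{1/m,1/\sqrt{m\log t}\}$, for $m$ up to a power of $t$, and this is optimal \citep{tian,vinayak}. Setting that resolution equal to $1/\sqrt k$ gives \eqref{eq:law}. The multivariate guarantees of \citet{tian} and \citet{lrss} deteriorate with the dimension of the task family, which is infinite in our setting. \citet{liyang} study identification limits for recalibrating many questions from few labels each. Extrapolation by a logarithmic factor is familiar from species estimation \citep{good,osw}. Lemma~\ref{lem:rate} uses a form of the smoothed Good--Toulmin estimator, and our lower bound adapts the Chebyshev moment matching of \citet{wuyang}. Sample amplification \citep{axelrod} also produces more samples than it receives. It has no weights and allows far smaller gains.

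\newpar{Polynomials and quantum algorithms}
A statistic of $m$ draws has an expectation that is a degree-$m$ polynomial in their distribution. Quantum query algorithms also yield low-degree polynomials \citep{beals}, and our Fourier construction is modeled on quantum gradient and amplitude estimation \citep{jordan,apeldoorn}. It uses the Poisson product estimator \citep[see][]{beskos}, and dyadic noise in the manner of L\'evy's construction of Brownian motion and of private counting \citep{dwork}. Our algorithm is classical, and the proofs use no quantum results.

\section{Background}

We write $V_{1:k}=(V_1,\dots,V_k)$, identify a distribution on $\R$ with its distribution function $F$, and write $F^k$ for its $k$-fold product. Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences. Proofs are in Appendix~\ref{app:proofs}.

\subsection{Nonconformity scores}
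A nonconformity measure $\mathcal S(x,y)$ is large when the label $y$ looks wrong for the input $x$. We take it to be trained in advance. A task then induces a distribution $F$ for the score $V=\mathcal S(X,Y)$. We assume that $F$ is continuous, which can be arranged by adding a little independent noise to the scores.

If $\mathcal S$ is first adapted on $k_0$ separate examples from each task, we take $F$ to be the score distribution given those examples. Every task then needs $k_0$ more examples. We return to scores that are adapted on all $k$ shots in \S\ref{sec:ext}.

\subsection{Meta conformal prediction}
A $k$-shot quantile predictor is a Borel map $q:\R^k\to\R\cup\{\infty\}$. Given the scores $V_{1:k}$ of the target task, it outputs
\[
\mathcal M_q(x)=\{y\in\mathcal Y:\mathcal S(x,y)\le q(V_{1:k})\}.
\]
Standard CP takes $q$ to be the $\lceil(1-\epsilon)(k+1)\rceil$th smallest of $V_1,\dots,V_k,\infty$. \citet{fisch} learn a predictor $q_0$ and use auxiliary episodes to choose a member of the family $\{q_0+\lambda\}$.

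\section{Meta Conformal Prediction from Small Tasks}

Our procedure has three steps:
\begin{enumerate}
\item Convert each small auxiliary task into a weighted virtual $k$-shot episode.
\item Choose a quantile predictor by its weighted error rate and set size on these episodes.
\item Apply that predictor to the $k$ real scores of the target task.
\end{enumerate}
We formulate the problem in \S\ref{sec:setup}, build the episodes in \S\ref{sec:virtual}, and calibrate in \S\ref{sec:cal}. We give the matching lower bound in \S\ref{sec:lower} and go beyond monotone predictors in \S\ref{sec:ext}.

\subsection{Task formulation}\label{sec:setup}
The $t$ auxiliary tasks and the target task are drawn i.i.d.\ from an unknown task distribution $\Pi$. Given the tasks, all examples are independent. Each auxiliary task supplies $m$ examples. The target task supplies $k$ examples and a test pair $(X,Y)$.

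\begin{definition}[Task validity, after \citealp{fisch}]
A method with output $\mathcal M$ is \emph{task valid} if $\Pp(Y\in\mathcal M(X))\ge1-\epsilon$ for every $\Pi$. The probability is over all tasks, examples and internal randomness.
\end{definition}

We measure sets by a probability measure on $\mathcal Y$, such as normalized counting measure or length. Let $V_0=\mathcal S(X,Y)$ and $\widetilde V_0=\mathcal S(X,\widetilde Y)$, where $\widetilde Y$ is an independent label drawn from that measure. The error rate and expected set size of $q$ are
\[
\miss(q)=\Pp\big(V_0>q(V_{1:k})\big),\qquad \size(q)=\Pp\big(\widetilde V_0\le q(V_{1:k})\big).
\]

\begin{definition}[Monotonicity]
A predictor $q$ is \emph{monotone} if it is nondecreasing in each coordinate. A Borel set $B\subset\R^k$ is \emph{monotone} if its indicator is nondecreasing in every coordinate or nonincreasing in every coordinate.
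\end{definition}

Monotone predictors include the conformal quantile, nonnegative combinations of order statistics, quantiles of the scores pooled with a fixed reference sample, and deep sets with nondecreasing encoders and decoders. They need not be continuous or symmetric.

We fix a countable class $\mathcal Q$ of monotone predictors that contains $q\equiv\infty$. Let $d\ge1$ bound the VC dimension of the sets $\{(v_0,v):v_0>q(v)\}$, $q\in\mathcal Q$. For calibration alone, $\mathcal Q=\{q_0+\lambda:\lambda\in\mathbb Q\cup\{\infty\}\}$ and $d=1$.

\subsection{Building virtual episodes}\label{sec:virtual}
A \emph{weighted sampler} is a randomized procedure that reads i.i.d.\ scores from an unknown $F$ and returns an output $O$ together with a real weight $W$. The weight may be negative. The \emph{virtual law} of the sampler is the signed measure $E\mapsto\E[W\one\{O\in E\}]$.

\begin{theorem}[Virtual episodes]\label{thm:virtual}
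There is an absolute constant $C$ with the following property. Let $\delta,\gamma\in(0,1/2]$ and $m\le k$, and suppose that
\[
R:=\frac{Ck}{\delta^2m}\log^{10}\frac{k}{\delta\gamma}\le m .
\]
Then there is a weighted sampler that reads at most $m$ scores and returns $V'\in\R^k$ and a weight with $|W|\le e^R$, such that
\begin{equation}\label{eq:virtual}
\Big|\E\big[W\one\{V'\in B\}\big]-F^k(B)\Big|\le\delta F^k(B)+\gamma
\end{equation}
for every continuous $F$ and every monotone $B\subset\R^k$.
\end{theorem}

One sampler serves all $F$ and all $B$. Apart from $\gamma$, which enters the cost only through a logarithm, the error is relative. This matters because the error rates of interest in few-shot CP lie below $1/k$.

The idea is to reweight real scores so that they sit at prescribed quantiles. If $x_1,\dots,x_D$ are drawn from $F$, then $z=(F(x_1),\dots,F(x_D))$ is uniform on the cube. Weighting by a density $h(z)$ that concentrates near a grid therefore makes each $x_j$ an accurate quantile. We cannot evaluate $h(z)$, since $F$ is unknown. But $h(z)$ is a mixture of terms $\exp(\ii\int g\,dF)$, and such a term has a nearly unbiased estimator from about $\|g\|_\infty$ further scores.

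Independent noise of size $\eta$ at each grid point would give $\|g\|_\infty\approx\sqrt D/\eta$. Arranging the noise on a dyadic tree replaces $\sqrt D$ by logarithmic factors, so accuracy $\eta\approx1/\sqrt k$ needs about $\sqrt k$ scores. To keep the weight small, we place only about $k/m$ points in this way and fill the gaps with unweighted scores. We repeat this at every dyadic scale in both tails. Finally, monotonicity traps the virtual sample between two slightly distorted real samples, whose laws are both close to $F^k$.

The same construction bounds what small tasks leave undetermined.

\begin{corollary}[Identification]\label{cor:definetti}
Let $m\ge2$. Suppose that two distributions over continuous distribution functions give the same law to $m$ conditionally i.i.d.\ scores. Then they have a coupling $(F,F')$ with
\[
\E\sup_v|F(v)-F'(v)|\le\frac{C\log^3m}{m}.
\]
\end{corollary}

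Comparing empirical distribution functions gives only $O(1/\sqrt m)$. The order $1/m$ is unavoidable already for mixtures of two fixed distributions with disjoint supports, which are coins in disguise \citep{tian}.

\subsection{Calibrating on virtual episodes}\label{sec:cal}

\begin{algorithm}\label{alg:main}
The inputs are the auxiliary tasks, the class $\mathcal Q$, the level $\epsilon$, and a tolerance $\delta$.
\begin{enumerate}
\item In task $i$, set one example aside and compute its scores $V_{i,0}$ and $\widetilde V_{i,0}$. Run the sampler of Theorem~\ref{thm:virtual} on the other $m-1$ scores, with $(\delta/6,\delta\epsilon/6)$ in place of $(\delta,\gamma)$. Call the result $(V_i',W_i)$.
\item For $q\in\mathcal Q$, put
\[
\widehat\miss(q)=\frac1t\sum_{i=1}^tW_i\one\{V_{i,0}>q(V_i')\},\qquad
\widehat\size(q)=\frac1t\sum_{i=1}^tW_i\one\{\widetilde V_{i,0}\le q(V_i')\}.
\]
\item Let $\hat q$ minimize $\widehat\size(q)$ subject to $\widehat\miss(q)\le(1-\delta/2)\epsilon$. Output $\mathcal M_{\hat q}$.
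\end{enumerate}
\end{algorithm}

A minimizer exists, because $q\equiv\infty$ is feasible and the objective takes finitely many values.

\begin{theorem}[Meta CP from small tasks]\label{thm:meta}
There is an absolute constant $C$ with the following property. Let $\epsilon,\delta\in(0,1/2]$ and $2\le m\le k$, and suppose that
\begin{equation}\label{eq:condition}
m\cdot\min\{m,\ \log(t/d)\}\ \ge\ \frac{Ck}{\delta^2}\log^{10}\frac{k}{\delta\epsilon}.
\end{equation}
Then Algorithm~\ref{alg:main} is task valid. Moreover, for every $\Pi$,
\[
\E\,\size(\hat q)\le(1+\delta)\inf\big\{\size(q):q\in\mathcal Q,\ \miss(q)\le(1-\delta)\epsilon\big\}+\delta\epsilon .
\]
\end{theorem}

The infimum is what an oracle that knows $\Pi$ could achieve in $\mathcal Q$ at a slightly stricter level. The coverage guarantee itself has no slack.

\subsection{The limits of small tasks}\label{sec:lower}
The next result applies to every task-valid method. The method may randomize, output sets of any shape, and be designed for the particular task distribution in the statement.

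\begin{theorem}[Lower bound]\label{thm:lower}
Let $t\ge2$ and $\epsilon\le1/(2000k)$, and suppose that
\[
k\ge240\,m\cdot\min\{m,\lceil\log t\rceil\}.
\]
Take $\mathcal Y=[0,1]$ with Lebesgue measure, no features, and $\mathcal S(y)=y$. There are a task distribution and a monotone predictor $q^*$ with
\[
\miss(q^*)\le\epsilon/2,\qquad\size(q^*)\le202\,k\epsilon,
\]
such that every task-valid method has expected set size at least $2/3$ under that task distribution.
\end{theorem}

Together the two theorems give a phase transition. Let $\epsilon=k^{-c}$, $m\approx k^\alpha$ and $\log t\approx k^\beta$, with $c>1$, $0<\alpha<1$ and $\beta>0$ fixed, and let $k\to\infty$.
\begin{itemize}
\item If $\alpha+\min\{\alpha,\beta\}>1$, then Theorem~\ref{thm:meta} applies with $\delta\to0$ to every class whose $d$ is polynomial in $k$.
\item If $\alpha+\min\{\alpha,\beta\}<1$, then no valid method comes within a bounded factor of the oracle, even for the class $\{q^*,\infty\}$.
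\end{itemize}
In particular, with polynomially many auxiliary tasks, each must hold $\Omega(k/\log k)$ examples.

\subsection{Beyond monotone predictors}\label{sec:ext}
Some restriction on the predictor is necessary for any saving of this kind.

\begin{proposition}[Arbitrary predictors]\label{prop:arbitrary}
If $q^*$ is not required to be monotone, then the conclusion of Theorem~\ref{thm:lower} holds for all $1\le m\le k-1$, all $t$, and all $\epsilon\le1/(2000k)$.
\end{proposition}

Monotonicity is not the only restriction that works. Prototypical networks, ridge regressors on fixed features, and deep sets read their examples $Z_j=(X_j,Y_j)$ through an average of embeddings. If the embeddings are bounded and the average is perturbed at the scale of its sampling noise, then its whole law can be simulated.

\begin{proposition}[Pooled embeddings]\label{prop:pooled}
There is an absolute constant $C$ with the following property. Let $\psi:\mathcal X\times\mathcal Y\to[0,1]^D$ be measurable, let $\sigma,\gamma\in(0,1/2]$, and put
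\[
H=\frac1k\sum_{j=1}^k\psi(Z_j)+\mathcal N\Big(0,\frac{\sigma^2}{k}I_D\Big),\qquad R=\frac{CD^2k}{\sigma^2m}\log\frac{kD}{\sigma\gamma},
\]
where the Gaussian noise is independent of the examples. If $R\le m\le k$, then there is a weighted sampler that reads at most $m$ examples, has $|W|\le e^R$, and for every task has a virtual law within $\gamma$ of the law of $H$ in total variation.
\end{proposition}

With this sampler, the proof of Theorem~\ref{thm:meta} applies to any class of set predictors $\mathcal M(x;H)$ that contains the trivial predictor and whose error events have VC dimension at most $d$. Both the score and the threshold may then depend on all $k$ shots. We do not claim that the dependence on $D$ or $\sigma$ is optimal.

\section{Conclusion}

A few-shot predictor can be learned and calibrated without observing a single episode of the length on which it will be used. For monotone quantile predictors, $t$ tasks of size $m$ support about $m\min\{m,\log t\}$ shots, and no valid method supports more. Two questions remain open: the exact logarithmic factors, and which classes of predictors admit weights small enough for practice.

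\appendix
\section{Proofs}\label{app:proofs}

\subsection{Weighted samplers}\label{app:tools}

Throughout, $F$ is continuous and no sampler depends on $F$. For a signed measure, let $\|\nu\|=\sup_{|f|\le1}|\int f\,d\nu|$. A sampler with virtual law $\nu$ \emph{simulates} a nonnegative measure $\mu$ of mass at most one \emph{to within} $\gamma$ if $\|\nu-\mu\|\le\gamma$. Randomized post-processing of the output does not increase this error.

Samplers can be composed. Suppose that one simulates $\mu$ to within $\gamma_1$. Suppose that for every possible output $o$, a second sampler on fresh scores has virtual law $\nu_o$ and simulates $\mu_o$ to within $\gamma_2$. Multiplying the weights gives the virtual law $\nu\otimes\nu_o$, and
\[
\|\nu\otimes\nu_o-\mu\otimes\mu_o\|\le\|\nu\|\gamma_2+\gamma_1\le(1+\gamma_1)(1+\gamma_2)-1.
\]

A \emph{Poisson sample at rate $n$} consists of $\mathrm{Poisson}(n)$ many draws from $F$. For bounded complex $f$, the product of $1+f(V)$ over such a sample has expectation $\exp(n\int f\,dF)$.

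Poisson samples are removed as follows. Suppose that a sampler has $|W|\le e^{m/8}$ and uses at most $m/4$ ordinary draws, together with Poisson samples of total rate at most $m/4$. It needs more than $m$ scores with probability at most $e^{m/4}2^{-3m/4}\le e^{-m/4}$. Setting $W=0$ on that event changes its virtual law by at most $e^{-m/8}$.

\begin{lemma}[Raising the rate on a set]\label{lem:rate}
Let $a\ge n>0$ and $c,s>0$, and let $A\subset\R$ be Borel. Let $\mu$ be the law of the points in $A$ of a Poisson sample at rate $a$, restricted to configurations with at most $c$ points. Two Poisson samples at rate $n$ suffice to simulate $\mu$ to within $e^{-s}$, with
\[
\log|W|\le\frac an\Big(s+c\log\frac an\Big).
\]
\end{lemma}

\begin{proof}
Let $p=F(A)$, and let $N$ and $N'$ count the points of the two samples in $A$. We use the Laguerre polynomials $L_j(x)=\sum_i\binom ji(-x)^i/i!$ and the Bessel function $J_0(2\sqrt x)=\sum_i(-x)^i/(i!)^2$. For $x\ge0$ they satisfy $|L_j(x)|\le e^{x/2}$ and $|J_0(x)|\le1$ \citep{szego}. Summing the series term by term gives
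\[
\E L_{N'}(x)=J_0(2\sqrt{xnp}),\qquad\int_0^\infty e^{-y}J_0(2\sqrt{xy})\,dy=e^{-x}.
\]
Put $s'=s+c\log(a/n)$ and $\hat e=\int_0^{s'}e^{-y}L_{N'}((a-n)y/n)\,dy$. Then
\[
|\E\hat e-e^{-(a-n)p}|\le e^{-s'},\qquad|\hat e|\le e^{(a-n)s'/(2n)}.
\]
Output the points of the first sample in $A$, with weight $W=\one\{N\le c\}(a/n)^N\hat e$. On $A$, the likelihood ratio of rate $a$ to rate $n$ is $(a/n)^Ne^{-(a-n)p}$. The error is therefore at most $(a/n)^ce^{-s'}=e^{-s}$. Finally, $\log|W|\le s'+(a-n)s'/(2n)\le as'/n$.
\end{proof}

\begin{lemma}[Estimating a phase]\label{lem:phase}
Let $n,G,s\ge1$ and $u\in(0,1]$. There is a function $\chi:[0,1]\to[0,1]$, with $\chi(p)\ge1-e^{-Gu}$ for $p\le2u$, such that the following holds. For every Borel $A$ and every real Borel $g$ with $|g|\le G\one_A$, some complex statistic $T$ of two Poisson samples at rate $n$ satisfies, for all $F$,
\[
\Big|\E T-\chi(F(A))\,e^{\ii\int g\,dF}\Big|\le2e^{-s},\qquad
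\log|T|\le C\Big(s+\frac Gn(Gu+s)\Big)\log(2+G).
\]
\end{lemma}

\begin{proof}
Put $a=\max\{n,2G\}$, $c=10au+4s$ and $p=F(A)$. Suppose first that we have two Poisson samples at rate $a$, with $N$ and $N'$ points in $A$. Define
\[
\Phi=\one\{N'\le4au\}\,\one\{N\le c\}\prod_{V\text{ in the first sample}}\Big(1+\frac{\ii g(V)}a\Big),\qquad\chi(p)=\Pp(N'\le4au).
\]
For $p\le2u$, Markov's inequality for $2^{N'}$ gives $1-\chi(p)\le e^{2au}2^{-4au}\le e^{-Gu}$. For all $p$, Markov's inequality for $2^{-N'}$ gives $\chi(p)\le2^{4au}e^{-ap/2}$.

Without the indicator of $N\le c$, the expectation of $\Phi$ would be exactly $\chi(p)\exp(\ii\int g\,dF)$. Each of the $N$ nontrivial factors has modulus at most $(1+G^2/a^2)^{1/2}\le9/8$, and $\one\{N>c\}\le(4/3)^{N-c}$. That indicator thus changes the expectation by at most
\[
\chi(p)\,(3/4)^c\,\E(3/2)^N=\chi(p)\,(3/4)^ce^{ap/2}\le2^{4au}(3/4)^c\le e^{-s}.
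\]
Also $|\Phi|\le M$, where $\log M=cG^2/(2a^2)\le5uG^2/a+s/2$.

If $a=n$, take $T=\Phi$. Otherwise $a=2G>n$. The two samples can then be formed by randomly splitting one sample at rate $4G$. The statistic $\Phi$ depends only on the points in $A$, and it vanishes if there are more than $c'=28Gu+4s$ of them. Apply Lemma~\ref{lem:rate} with rate $4G$, cap $c'$, and $s+\log M$ in place of $s$. Let $T$ be its weight times the value of $\Phi$ on its output. This adds at most $e^{-s}$ to the bias. Since $G/n>1/2$ and $\log M\le C(Gu+s)$,
\[
\log|T|\le\log M+\frac{4G}n\big(s+\log M+c'\log(4G)\big)\le C\frac Gn(Gu+s)\log(2+G).\qedhere
\]
\end{proof}

\begin{lemma}[Placing points at prescribed quantiles]\label{lem:knots}
Let $n\ge1$, $0<u\le1/2$, $D=2^J$, $0<\sigma\le u/(4D)$ and $\ell\ge\log(1/\sigma)$. From $D$ draws and two Poisson samples at rate $n$, one can simulate to within $Ce^{-\ell}$ a probability law $\mu\ll F^D$ under which
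\[
\max_j|F(x_j)-ju/D|\le\sigma\quad\text{almost surely}.
\]
The weight satisfies $\log|W|\le C\big(D\ell^2+\ell^6u/(n\sigma^2)\big)$.
\end{lemma}

\begin{proof}
The hypotheses give $D\le e^\ell/8$, $\ell\ge2$ and $J+1\le2\ell$.

\emph{Dyadic coordinates.} For $z\in\R^D$, set $z_0=0$ and $(\Delta z)_D=z_D$. For $0<j<D$, let $r$ be the largest power of two dividing $j$, and set
\[
(\Delta z)_j=z_j-\tfrac12(z_{j-r}+z_{j+r}).
\]
When indices are ordered by decreasing $r$, the map $\Delta$ is triangular with unit diagonal, so it preserves volume. It has three further properties.
\begin{enumerate}
\item[(i)] Each $z_j$ is a combination of at most $J+1$ entries of $\Delta z$, with coefficients in $[0,1]$. Indeed, $z$ is a linear function plus a sum of tents with heights $(\Delta z)_i$, and tents of equal width do not overlap.
\item[(ii)] If $z=(0,\dots,0,1,\dots,1)$, then $\|\Delta z\|_1\le1+J/2\le2\ell$. For each width, at most one interval $(j-r,j+r]$ contains the jump.
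\item[(iii)] $\Delta$ maps $[0,1]^D$ into $[-1,1]^D$. It maps $z^0=(ju/D)_j$ to $(0,\dots,0,u)$.
\end{enumerate}

\emph{The target density.} Let $\tau=\sigma/(3\ell)$, so that $1/\tau\le e^{3\ell}$. Let $\varphi$ be the $\mathcal N(0,\tau^2)$ density, and define the probability density
\[
h(z)=\prod_j\varphi\big((\Delta(z-z^0))_j\big).
\]
By (i), each $z_j-z_j^0$ is a centered Gaussian under $h$, with variance at most $2\ell\tau^2$. The cube $K=\{\|z-z^0\|_\infty\le\sigma\}$ therefore has probability at least $1-2De^{-9\ell/4}\ge1-e^{-\ell}$. On $K$ we have $0<z_1<\dots<z_D<2u\le1$. Let $\mu$ be the law of $(F^{-1}(z_j))_j$, where $z$ has density $h$ conditioned on $K$.

\emph{Truncating frequencies.} For $\omega\sim\mathcal N(0,\tau^{-2})$ we have $\varphi(y)=\varphi(0)\E e^{\ii\omega y}$. Put $\Omega=4\sqrt\ell/\tau$ and $\tilde\varphi(y)=\varphi(0)\E[e^{\ii\omega y}\one\{|\omega|\le\Omega\}]$. This function is real, and
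\begin{equation}\label{eq:band}
\|\tilde\varphi-\varphi\|_\infty\le2\varphi(0)e^{-8\ell}\le e^{-5\ell}.
\end{equation}
Define $\tilde h$ like $h$, with $\tilde\varphi$ in place of $\varphi$. Changing variables by $\Delta$ and using (iii),
\[
\int_{[0,1]^D}|\tilde h-h|\le(1+2e^{-5\ell})^D-1\le e^{-\ell}.
\]

\emph{The sampler.} Draw $x_1,\dots,x_D$ from $F$ and $\omega\sim\mathcal N(0,\tau^{-2}I_D)$, and output $x$. Set $W=0$ unless $x_1<\dots<x_D$ and $\|\omega\|_\infty\le\Omega$. In that case define
\[
g(v)=\big\langle\omega,\ \Delta(\one\{v\le x_j\})_{j}\big\rangle .
\]
This function vanishes outside $A=(-\infty,x_D]$. By (ii), $|g|\le G:=2\ell\Omega=24\ell^{5/2}/\sigma$. With $z=(F(x_j))_j$, we have $\int g\,dF=\langle\omega,\Delta z\rangle$. Take $T$ from Lemma~\ref{lem:phase} with $s=4D\ell$, and set
\[
W=\varphi(0)^D\,\mathrm{Re}\big(e^{-\ii\omega_Du}\,T\big).
\]
The function $\chi$ does not depend on $\omega$, and $\varphi(0)^D\le e^{3D\ell}$. Averaging over $T$ and $\omega$ therefore gives, almost surely,
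\[
\Big|\E[W\mid x]-\one\{z_1<\dots<z_D\}\,\chi(z_D)\,\tilde h(z)\Big|\le2e^{-\ell}.
\]
Since $F$ is continuous, $z$ is uniform on $[0,1]^D$, and $x_j=F^{-1}(z_j)$ almost surely. So the virtual law of $z$ has a density within $3e^{-\ell}$, in $L^1([0,1]^D)$, of $\one\{z_1<\dots<z_D\}\chi(z_D)h(z)$. As $Gu\ge\ell$, this last function lies between $(1-e^{-\ell})h\one_K$ and $h$. Hence the sampler simulates $\mu$ to within $Ce^{-\ell}$.

Finally, $s\le Gu$ and $\log(2+G)\le C\ell$. Lemma~\ref{lem:phase} gives $\log|W|\le3D\ell+C\ell(D\ell+uG^2/n)$, which is the stated bound.
\end{proof}

\begin{lemma}[All quantiles at one scale]\label{lem:scale}
Let $\eta>0$, $16\eta^2\le u\le1/2$, $1\le n\le\eta^{-2}$ and $\ell\ge2\log(1/\eta)$. From at most $\sqrt u/\eta$ draws and three Poisson samples at rate $n$, one can simulate to within $Ce^{-\ell}$ a probability law on step functions $Q:(0,u]\to\R$ under which
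\[
\sup_{0<w\le u}|F(Q(w))-w|\le C\eta\sqrt u\quad\text{almost surely}.
\]
Under this law each value of $Q$ has a distribution that is absolutely continuous with respect to $F$. The weight satisfies $\log|W|\le C\ell^6/(n\eta^2)$.
\end{lemma}

\begin{proof}
Let $\sigma=\eta\sqrt u$. Let $D$ be the largest power of two that is at most
\[
\min\{\sqrt u/(4\eta),\ \ell/(n\eta^2)\};
\]
both terms are at least one. Lemma~\ref{lem:knots} applies and gives points $x_1<\dots<x_D$, with the stated bound on the weight. Put $x_0=-\infty$, and take one more Poisson sample, with no weight. For $w=ju/D+y$ with $0<y\le u/D$, let $Q(w)$ be the smaller of $x_{j+1}$ and the $\lceil ny\rceil$th point of this sample to the right of $x_j$. A point that does not exist counts as $\infty$.

By composition, it suffices to analyze $Q$ when $x$ has the law $\mu$ of Lemma~\ref{lem:knots}. Then $|F(Q(w))-w|\le\sigma+u/D$ always. The $F$-values of the new sample form a Poisson process of rate $n$ on $[0,1]$, which we extend past $1$. Thus
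\[
F(Q(w))=\min\{F(x_{j+1}),\ F(x_j)+\Gamma_{j,r}/n\},\qquad r=\lceil ny\rceil,
\]
where $\Gamma_{j,r}$ is a sum of $r$ independent standard exponentials. There are at most $nu+D\le2e^\ell$ pairs $(j,r)$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-\ell}$ they all satisfy $|\Gamma_{j,r}-r|\le C(\sqrt{r\ell}+\ell)$. On that event,
\[
|F(Q(w))-w|\le\sigma+C\min\Big\{\frac uD,\ \sqrt{\frac{u\ell}{nD}}+\frac\ell n\Big\}\le\sigma+C\min\Big\{\frac uD,\ \sqrt{\frac{u\ell}{nD}}\Big\}.
\]
The second step bounds $\min\{u/D,\ell/n\}$ by the geometric mean. By the choice of $D$, either $u/D\le8\sigma$ or $u\ell/(nD)\le2\sigma^2$, so the error is at most $C\sigma$. Conditioning on the event changes the law by at most $2e^{-\ell}$. Every value of $Q$ is one of the $x_j$ or a point of the new sample, which gives absolute continuity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:virtual}}
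\begin{proof}
Let $u_*$ be the power of two in $(1/(2k),1/k]$, and put
\[
\ell=C_0\log\frac k{\delta\gamma},\qquad\eta=\frac{c_0\delta}{\ell\sqrt k},\qquad n=\frac m{C_1\ell}.
\]
We choose the absolute constants in this order: $c_0$ small, then $C_0$ and $C_1$ large, and then the constant in $R$. The hypotheses of Lemma~\ref{lem:scale} then hold for every $u\in\{1/2,1/4,\dots,u_*\}$.

\emph{The sampler.} Apply Lemma~\ref{lem:scale} at each of these scales, on fresh scores. For $u_*\le w\le1/2$, take $Q(w)$ from the smallest scale $u\ge w$. Do the same with negated scores to define $Q$ on $(1/2,1-u_*]$. Write $\bar w=\min\{w,1-w\}$. Under the simulated law,
\begin{equation}\label{eq:Q}
|F(Q(w))-w|\le\eta_1\sqrt{\bar w}\quad\text{for }u_*\le w\le1-u_*,\qquad\eta_1=C\eta .
\end{equation}
Put $\kappa=\eta_1/\sqrt{u_*}$. Then $\kappa\le Cc_0\delta/\ell\le1/2$.

Next apply Lemma~\ref{lem:rate} to each of the tails $(-\infty,Q(u_*)]$ and $[Q(1-u_*),\infty)$, with $a=20\ell/u_*$, $c=160\ell$ and $s=\ell$. Finally draw $U_1,\dots,U_k$ independently and uniformly on $(0,1)$. If $U_i\in[u_*,1-u_*]$, set $V_i'=Q(U_i)$. To the indices with $U_i<u_*$, assign distinct points chosen at random from the lower tail sample. Treat the upper tail likewise. If a tail sample is too small, fill in arbitrary values. The weight is the product of all the weights.

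\emph{Its cost.} There are $O(\ell)$ scales, so
\[
\log|W|\le C\ell\cdot\frac{\ell^6}{n\eta^2}+C\,\frac{k\ell}n\,\ell^2\le\frac{C\ell^{10}k}{\delta^2m}\le\frac R8\le\frac m8 .
\]
The sampler uses at most $C/\eta\le m/4$ ordinary draws. Its Poisson samples have total rate at most $C\ell n\le m/4$. By \S\ref{app:tools}, restricting it to $m$ scores adds an error of at most $e^{-m/8}\le e^{-\ell}$.

\emph{The law that it simulates.} Under \eqref{eq:Q}, each tail has $F$-mass between $u_*/2$ and $2u_*$. The simulated tail samples thus have Poisson sizes with means between $10\ell$ and $40\ell$. By Chernoff bounds, outside an event of probability $Ce^{-\ell}$, both sizes lie in $[3\ell,160\ell]$ and each tail receives at most $3\ell$ of the $U_i$. Given their number, the points in a tail are i.i.d.\ from $F$ conditioned on that tail.

By composition, the virtual law of $V'$ is therefore within $C\ell e^{-\ell}$ of a mixture of laws of
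\[
\big(F^{-1}(\zeta(U_1)),\dots,F^{-1}(\zeta(U_k))\big).
\]
Here $Q$ satisfies \eqref{eq:Q} and is independent of $U$. The function $\zeta$ equals $F\circ Q$ on $[u_*,1-u_*]$ and is extended linearly to $\zeta(0)=0$ and $\zeta(1)=1$. We have used that $F^{-1}(F(x))=x$ for $F$-almost every $x$. Every such $\zeta$ satisfies
\begin{equation}\label{eq:sandwich}
T_-\le\zeta\le T_+,\qquad T_\pm(w)=w\pm\eta_1b(w),\qquad b(w)=\min\{\sqrt{\bar w},\ \bar w/\sqrt{u_*}\}.
\end{equation}

\emph{The two distortions are nearly invisible.} We have $|\eta_1b'|\le\kappa$ almost everywhere, $\int_0^1b'=0$, and
\[
\int_0^1(b')^2=2+\tfrac12\log\frac1{2u_*}\le3\ell.
\]
So each $T\in\{T_-,T_+\}$ is an increasing bijection of $(0,1)$. Apply it coordinatewise, and put $S=\sum_i\log T'(U_i)$. For every Borel $E\subset(0,1)^k$, a change of variables gives
\begin{equation}\label{eq:change}
\Pp(U\in E)=\E\big[e^S\one\{T(U)\in E\}\big].
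\end{equation}
For $\lambda=\pm1/\kappa$ and $|x|\le\kappa$, Taylor's theorem gives $(1+x)^\lambda\le1+\lambda x+C\lambda^2x^2$. Since $\lambda^2\eta_1^2=u_*\le1/k$, it follows that $\E e^{\lambda S}\le(1+Cu_*\ell)^k\le e^{C\ell}$. Hence, for $c_0$ small enough,
\[
\max\big\{\Pp(S<-\delta/2),\ \E[e^S\one\{S>\delta/2\}]\big\}\le e^{C\ell-(1/\kappa-1)\delta/2}\le e^{-\ell}.
\]
Combining this with \eqref{eq:change} yields
\begin{equation}\label{eq:distort}
e^{-\delta/2}\,\Pp(U\in E)-e^{-\ell}\le\Pp(T(U)\in E)\le e^{\delta/2}\,\Pp(U\in E)+e^{-\ell}.
\end{equation}

\emph{Monotone events.} Let $B$ be monotone, and put $E=\{z\in(0,1)^k:(F^{-1}(z_i))_i\in B\}$. Then $E$ is monotone in $(0,1)^k$, and $\Pp(U\in E)=F^k(B)$. By \eqref{eq:sandwich}, $\Pp(\zeta(U)\in E)$ lies between $\Pp(T_-(U)\in E)$ and $\Pp(T_+(U)\in E)$. By \eqref{eq:distort}, it is within $\delta F^k(B)+e^{-\ell}$ of $F^k(B)$. The total additive error is $C\ell e^{-\ell}$, which is at most $\gamma$ for $C_0$ large enough.
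\end{proof}

\subsection{Proof of Corollary~\ref{cor:definetti}}
\begin{proof}
We may assume that $m$ is large. Apply Lemma~\ref{lem:scale} to the scores and to the negated scores, with $u=1/2$, $n=m/24$, $\ell=2\log m$ and $\eta=C_2\ell^3/m$. For $C_2$ large, the total weight is at most $e^{m/8}$, so $m$ scores suffice. For each $F$, we thus simulate to within $Cm^{-2}$ a law $\mu_F$ on functions $Q$ with $\sup_{0<w<1}|F(Q(w))-w|\le\eta_1$, where $\eta_1=C\eta$.

The virtual law of $Q$, averaged over $F$, depends only on the law of $m$ scores. The averages of $\mu_F$ under the two task distributions are therefore within $Cm^{-2}$ of each other. Couple $(F,Q)$ and $(F',Q')$ so that $Q=Q'$ with probability at least $1-Cm^{-2}$.

On that event, $\sup_v|F(v)-F'(v)|\le2\eta_1$. Otherwise, after swapping $F$ and $F'$ if needed, some $v$ and $w$ satisfy $F'(v)+\eta_1<w<F(v)-\eta_1$. Then $F(Q(w))<F(v)$ forces $Q(w)<v$, while $F'(Q(w))>F'(v)$ forces $Q(w)>v$.
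\end{proof}

\subsection{Proof of Theorem~\ref{thm:meta}}
\begin{proof}
Put $\delta'=\delta/6$ and $\gamma=\delta'\epsilon$. For a large enough constant in \eqref{eq:condition}, Theorem~\ref{thm:virtual} applies with parameters $(m-1,\delta',\gamma)$. Condition on an auxiliary task and on the example set aside. The sets $\{v:q(v)<V_{i,0}\}$ and $\{v:q(v)\ge\widetilde V_{i,0}\}$ are monotone. Applying \eqref{eq:virtual} and averaging gives, for each $q\in\mathcal Q$,
\[
|\E\,\widehat\miss(q)-\miss(q)|\le\delta'\miss(q)+\gamma,\qquad
|\E\,\widehat\size(q)-\size(q)|\le\delta'\size(q)+\gamma .
\]
Let $\xi$ be the largest deviation of $\widehat\miss(q)$ or $\widehat\size(q)$ from its mean, over $q\in\mathcal Q$. A class of VC dimension $d$ has Rademacher average at most $C\sqrt{d/t}$ on $t$ points \citep[Section~8.3]{vershynin}. By symmetrization and the contraction principle, $\E\xi\le Ce^R\sqrt{d/t}$. By \eqref{eq:condition} and $m\le k$, this is at most $\gamma^2$.

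\emph{Validity.} The predictor $\hat q$ is feasible, so
\[
(1-\delta')\,\miss(\hat q)\le(1-3\delta')\epsilon+\gamma+\xi.
\]
Taking expectations gives $\E\,\miss(\hat q)\le\epsilon$. The target task is independent of $\hat q$, so this is task validity.

\emph{Size.} Let $q\in\mathcal Q$ have $\miss(q)\le(1-6\delta')\epsilon$. The event $\xi\le\gamma$ has probability at least $1-\gamma$. On it,
\[
\widehat\miss(q)\le(1+\delta')(1-6\delta')\epsilon+2\gamma\le(1-3\delta')\epsilon .
\]
Thus $q$ is feasible, and $(1-\delta')\size(\hat q)\le(1+\delta')\size(q)+4\gamma$. Sizes never exceed one, so
\[
\E\,\size(\hat q)\le\frac{1+\delta'}{1-\delta'}\size(q)+\frac{4\gamma}{1-\delta'}+\gamma\le(1+\delta)\size(q)+\delta\epsilon.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
We build two task distributions in which a small fraction of the tasks produce rare outliers. Under the first, $k$ shots reveal which tasks these are. Under the second they often do not. The auxiliary data cannot tell the two apart.

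\emph{Matching moments.} Let $L=\min\{m,\lceil\log t\rceil\}$, $p_+=L/(2e^2m)$ and $p_-=p_+/(4L^2)$. The hypothesis gives $kp_-\ge4$. Let $p_0,\dots,p_L$ be the extremal points of the degree-$L$ Chebyshev polynomial rescaled to $[p_-,p_+]$. Lagrange interpolation gives weights $w_j$ with $f(0)=\sum_jw_jf(p_j)$ for all polynomials $f$ of degree at most $L$. The weights sum to one and alternate in sign. So $\sum_j|w_j|$ is the modulus of the rescaled Chebyshev polynomial at $0$:
\[
\sum_j|w_j|=\cosh\Big(2L\,\mathrm{artanh}\frac1{2L}\Big)\le\frac53 .
\]
Let $w^+$ and $w^-$ be the positive and negative parts of the signed measure with masses $w_j$ at the points $p_j$. The mass of $w^+$ is at most $4/3$. Let $\nu_0$ be $w^+$, and let $\nu_1$ be $w^-$ plus a unit mass at $0$, both divided by the mass of $w^+$. These probability measures share their first $L$ moments. Moreover, $\nu_0$ is supported in $[p_-,p_+]$, and $\nu_1(\{0\})\ge1/2$.

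\emph{The tasks.} Put $\rho=1/(10k)$ and $\theta=200k\epsilon\le1/10$, so that $\theta\rho=20\epsilon$. The \emph{safe} task is uniform on $[0,\epsilon]$. A \emph{risky} task with parameter $p$ draws an outlier, uniform on $[0,1]$, with probability $\rho$. Otherwise it draws uniformly from $(\epsilon,2\epsilon]$ with probability $p$ and from $[0,\epsilon]$ with probability $1-p$. Under $\Pi_i$, a task is safe with probability $1-\theta$, and otherwise it is risky with $p\sim\nu_i$. The task distribution in the theorem is $\Pi_0$.

Let $q^*(v)=2\epsilon$ if $\max_jv_j\le\epsilon$, and let $q^*(v)=1$ otherwise. This predictor is monotone. Under $\Pi_0$, a score from a risky task exceeds $\epsilon$ with probability at least $p_-$. Hence
\[
\miss(q^*)\le\theta\rho(1-p_-)^k\le20e^{-4}\epsilon\le\epsilon/2,\qquad\size(q^*)\le2\epsilon+\theta\le202k\epsilon .
\]

\emph{The auxiliary data.} The $m$ examples of a risky task are a randomized function of $m$ independent Bernoulli$(p)$ variables. For $f:\{0,1\}^m\to[0,1]$, the expectation of $f$ is a polynomial in $p$ whose $j$th coefficient has modulus at most $\binom mj2^j$. The two mixtures over $p$ thus have total variation distance at most
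\[
\sum_{j=L+1}^m\binom mj(2p_+)^j\le\sum_{j=L+1}^m\Big(\frac{2emp_+}j\Big)^j\le\sum_{j=L+1}^me^{-j}.
\]
This is zero if $L=m$ and at most $e^{-L}\le1/t$ otherwise. The laws of all the auxiliary data under $\Pi_0$ and $\Pi_1$ therefore have total variation distance at most $t\cdot\theta/t\le1/10$.

\emph{Any valid method.} Let $s_i$ be the expected length of the method's set when the auxiliary tasks come from $\Pi_i$ and the $k$ shots come from the safe task. Under $\Pi_1$, consider the event that the target task is risky with $p=0$, none of its shots is an outlier, and its test label is an outlier. This event has probability at least $\frac12\theta\rho(1-\rho)^k\ge9\epsilon$. Given the event, the shots have the safe law and the test label is independent and uniform, so the method errs with probability $1-s_1$. Task validity forces $s_1\ge8/9$. Hence $s_0\ge8/9-1/10$, and the expected size under $\Pi_0$ is at least $(1-\theta)s_0>2/3$.
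\end{proof}

\subsection{Proof of Proposition~\ref{prop:arbitrary}}
\begin{proof}
Keep $\theta$ and $\rho$ from the previous proof. Let $\mathbb F$ be a finite field with $N\ge(k^2+1)/\epsilon$ elements, and divide $[0,\epsilon]$ into $N^2$ equal cells indexed by $\mathbb F^2$. For $f:\mathbb F\to\mathbb F$, let $P_f$ be uniform on the cells in the graph of $f$.

A safe task is $P_f$ for a uniformly random function $f$. A risky task is $(1-\rho)P_f+\rho\,\mathrm{Unif}[0,1]$. For risky tasks, $f$ is a uniformly random polynomial of degree at most $k-2$ under $\Pi_0$, and a uniformly random function under $\Pi_1$. In both cases the values of $f$ at any $k-1$ distinct points are independent and uniform. The auxiliary data therefore have the same law under $\Pi_0$ and $\Pi_1$.

Let $q^*=1$ if some score exceeds $\epsilon$, or if all $k$ scores lie in the graph of one polynomial of degree at most $k-2$. Let $q^*=\epsilon$ otherwise. Under $\Pi_0$, a risky task gets $q^*=\epsilon$ only if an outlier lands in $[0,\epsilon]$. So $\miss(q^*)\le\theta\rho\cdot k\rho\epsilon\le\epsilon/2$. A safe task gets $q^*=1$ with probability at most $(k^2+1)/N\le\epsilon$. So $\size(q^*)\le2\epsilon+\theta\le202k\epsilon$.

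Under $\Pi_1$, the shots of a risky task have the safe law whenever none of them is an outlier. The last paragraph of the previous proof now applies.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pooled}}
\begin{proof}
Let $\tau=\sigma/\sqrt k$ and $\ell=C_0\log(kD/(\sigma\gamma))$, with $C_0$ large. Define $\varphi$, $\tilde\varphi$ and $\Omega=4\sqrt\ell/\tau$ as in the proof of Lemma~\ref{lem:knots}, so that \eqref{eq:band} holds. Put $b=1+4\sqrt\ell$, $n=m/4$ and $G=D\Omega$. The hypothesis gives $G\le n$.

Independently draw $y$ uniformly on $[-b,b]^D$, $\omega\sim\mathcal N(0,\tau^{-2}I_D)$, and $N\sim\mathrm{Binomial}(k,n/k)$. Define
\[
f(z)=k\big(e^{\ii\langle\omega,\psi(z)\rangle/k}-1\big),\qquad T=\prod_{j\le N}\Big(1+\frac{f(Z_j)}n\Big).
\]
Output $y$, with weight
\[
W=(2b\varphi(0))^D\,\one\{\|\omega\|_\infty\le\Omega\}\,\one\{N\le m\}\,\mathrm{Re}\big(e^{-\ii\langle\omega,y\rangle}T\big).
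\]
Write $\bar\psi=k^{-1}\sum_{j\le k}\psi(Z_j)$. For fixed $\omega$ we have $\E T=(1+\E f(Z)/k)^k=\E e^{\ii\langle\omega,\bar\psi\rangle}$. Without the indicator of $N\le m$, the virtual density on $[-b,b]^D$ would therefore be $\E\prod_j\tilde\varphi(\bar\psi_j-y_j)$. The density of $H$ is the same expression with $\varphi$ in place of $\tilde\varphi$. By \eqref{eq:band}, their $L^1$ distance on the box is at most $(1+2be^{-5\ell})^D-1\le e^{-\ell}$. Also, $H$ leaves the box with probability at most $e^{-\ell}$.

When $\|\omega\|_\infty\le\Omega$, we have $|f|\le G$ and $\mathrm{Re}\,f\le0$, so $|1+f/n|^2\le1+G^2/n^2\le2$. The prefactor in $W$ is at most $e^{CD\ell}$. The indicator of $N\le m$ thus changes the virtual law by at most
\[
e^{CD\ell}\,2^{-m}\,\E(2\sqrt2)^N\le e^{CD\ell-m/5}\le e^{-\ell}.
\]
The last step uses $m\ge R$ and $m\le k$. The total error is at most $3e^{-\ell}\le\gamma$. Finally, $\log|W|\le CD\ell+8G^2/m\le R$.
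\end{proof}

\end{document}
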